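# Full Convergence of a Hybrid Conjugate Gradient Method on the Stiefel Manifold under Vanishing Damping

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu's convergence theorem for the nonmonotone hybrid Fletcher–Reeves (FR) and Dai–Yuan (DY) method gives a subsequence of gradients tending to zero. For $C^2$ objectives we prove that the whole gradient sequence tends to zero under two conditions on the conjugate gradient parameter: it is bounded by a multiple of the DY value, and it stays below the FR value by a relative margin that may vanish with the gradient. Under a Łojasiewicz inequality and an integral condition on the margin, the iterates have finite length and converge. No angle condition or restart is needed, and an explicit choice of Wu's weight qualifies whenever the descent parameter exceeds one. We also treat margins of order $k^{-\sigma}$, with a restart after any increase of the objective. For a Łojasiewicz exponent $\theta\in(1/2,1)$, the gradients then vanish if $\sigma<1/(2\theta)$ and the length is finite if $\sigma<2-2\theta$. For these exponents, examples with sign-changing parameters show that the integral condition and both thresholds are sharp in the class considered.

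**Keywords:** Hybrid conjugate gradient method; Stiefel manifold; Nonmonotone line search; Łojasiewicz inequality; Convergence of iterates

## 1 Introduction

Minimization under orthogonality constraints arises in eigenvalue computation, dimension reduction and clustering. The FR method [2] and the DY method [3] extend to this setting through a retraction and a vector transport, both of which can be built from the Cayley transform [4, 5]. Wu [1] combined a modified FR direction, in the spirit of [6], with a DY counterpart and the nonmonotone search of Zhang and Hager [7], and obtained $\liminf_k\|g_k\|=0$ for the Riemannian gradients $g_k$. The argument restricts the parameter $\beta_k$ so that
$$|c_k|\le1,\qquad\text{where}\quad c_k=\beta_k\|g_{k-1}\|^2/\|g_k\|^2 .$$
Gilbert and Nocedal [8] and Sato [9] reach the same conclusion under this bound with strong Wolfe steps. It leaves open whether every accumulation point is stationary and whether the iterates converge.

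The closest stronger results control the direction or the step in terms of the gradient. Absil, Mahony and Andrews [10] prove convergence of the iterates for analytic objectives under strong descent conditions, verified for line searches through an angle condition. Qian, Tao, Pan and Qi [11] treat the Zhang–Hager search under the Kurdyka–Łojasiewicz (KL) property, assuming that the gradient is bounded by neighbouring steps; see [12, 13] for related nonmonotone results. Chan-Renous-Legoubin and Royer [14] obtain complexity bounds by restarting when a gradient-dependent test on the direction $d_k$ fails. Liu et al. [15] obtain vanishing gradients and an $O(\varepsilon^{-2})$ bound on manifolds by regularizing $\beta_k$ to force $\|d_k\|\le C\|g_k\|$.

In this paper we obtain such conclusions from bounds on $\beta_k$ alone. Let the objective be $C^2$, let $|\beta_k|\le K|\beta_k^{DY}|$, and let $c_k^2\le1-\psi(\|g_k\|)$ for a positive nondecreasing $\psi$. Theorem 6 gives $g_k\to0$ and an iteration bound. It also gives finite length under a Łojasiewicz inequality and an integral condition on $\psi$. When the descent parameter $\omega$ exceeds one, this covers Wu's algorithm with its own line search and an explicit weight (Corollary 7). The FR bound makes the recursion forget old gradients, and the DY bound controls the long steps that the line search may accept. Theorem 8 treats margins prescribed in advance. Our hypotheses are stronger than $|c_k|\le1$, but Theorem 9 shows that even $|c_k|<1$ for all $k\ge2$ permits nonstationary accumulation points for a polynomial objective.

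Section 2 fixes notation. Section 3 states the algorithm and proves the convergence theorems. Section 4 contains examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 The gradient, the retraction and the vector transport

Let $\mathcal M=St(n,p)=\{X\in\mathbb R^{n\times p}:X^TX=I\}$, with the Frobenius inner product. The tangent space is $T_X\mathcal M=\{Y:X^TY+Y^TX=0\}$, and
$$\operatorname{grad}F(X)=\nabla F(X)-\tfrac12X\big(X^T\nabla F(X)+\nabla F(X)^TX\big).$$
For $Y\in T_X\mathcal M$ put $P=I-\frac12XX^T$ and $W=PYX^T-X(PY)^T$. Then $W$ is skew-symmetric, $WX=Y$ and $\|W\|_2\le2\|Y\|$. The Cayley retraction and transport are
$$R_X(Y)=QX,\qquad \mathcal T_Y(V)=QV,\qquad Q=(I-\tfrac12W)^{-1}(I+\tfrac12W).$$
The sign is chosen so that $t\mapsto R_X(tY)$ has initial velocity $Y$. Since $Q$ is orthogonal, $\mathcal T_Y$ is an isometry onto $T_{R_X(Y)}\mathcal M$.

### 2.2 The Łojasiewicz inequality

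The function $F$ has the *KL property* at $\bar X\in\mathcal M$ if
$$\phi'(F(X)-F(\bar X))\,\|\operatorname{grad}F(X)\|\ge1$$
for all $X\in\mathcal M$ near $\bar X$ with $F(X)>F(\bar X)$. Here $\phi$ is continuous and concave, $\phi(0)=0$, and $\phi$ is $C^1$ with $\phi'>0$ to the right of $0$. If $\phi(t)$ is a multiple of $t^{1-\theta}$, we say that $F$ has *exponent* $\theta$ at $\bar X$; any larger $\theta<1$ is then also an exponent. A real analytic function has an exponent in $[1/2,1)$ at each point [16]. By compactness, one exponent serves for all of $\mathcal M$.

## 3 Hybrid FR and DY conjugate gradient method

### 3.1 The nonmonotone method

We minimize $F$ over $\mathcal M$. Write $g_k=\operatorname{grad}F(X_k)$ and $\tilde d_k=\mathcal T_{\alpha_kd_k}(d_k)$. The directions are
$$d_0=-\omega g_0,\qquad d_k=-\Big(\omega+\beta_k\frac{\langle\tilde d_{k-1},g_k\rangle}{\|g_k\|^2}\Big)g_k+\beta_k\tilde d_{k-1},\tag{1}$$
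so that $\langle d_k,g_k\rangle=-\omega\|g_k\|^2$ for any $\beta_k$. Set
$$D_k=\langle\tilde d_{k-1},g_k\rangle-\langle d_{k-1},g_{k-1}\rangle,\qquad\beta_k^{FR}=\frac{\|g_k\|^2}{\omega\|g_{k-1}\|^2},\qquad\beta_k^{DY}=\frac{\|g_k\|^2}{D_k}.$$
The direction of [1] is (1) with $\beta_k=\varphi_k\beta_k^{FR}+(1-\varphi_k)\beta_k^{DY}$.

**Algorithm 1.** Choose $\omega,\tau,\delta_2>0$, $\rho,\delta_1\in(0,1)$, $\eta\in[0,1)$ and $X_0\in\mathcal M$. Put $\xi_0=1$ and $\mu_0=F(X_0)$. While $g_k\ne0$:

1. Choose $\beta_k$ and compute $d_k$ by (1).
2. Choose a trial step $t_k\ge\tau\|g_k\|^2/\|d_k\|^2$. Let $\alpha_k$ be the largest $\alpha\in\{t_k\rho^j:j\ge0\}$ with
$$F(R_{X_k}(\alpha d_k))\le\mu_k-\delta_1\omega\alpha\|g_k\|^2-\delta_2\alpha^2\|d_k\|^2.\tag{2}$$
3. Set $X_{k+1}=R_{X_k}(\alpha_kd_k)$, $\xi_{k+1}=\eta\xi_k+1$ and $\mu_{k+1}=(\eta\xi_k\mu_k+F(X_{k+1}))/\xi_{k+1}$.

The trial step of [1] is either $1$ or the Barzilai–Borwein value $\alpha_{k-1}\|d_{k-1}\|^2/|\langle g_k-g_{k-1},d_{k-1}\rangle|$. By Lemma 2 below it is at least $\min\{1,1/L\}$. Since $\|d_k\|\ge\omega\|g_k\|$, it is admissible with $\tau=\omega^2\min\{1,1/L\}$.

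Fix $K>0$. For $\gamma\in(0,1]$, call the index $k$ *$\gamma$-damped* if
$$c_k^2\le1-\gamma\qquad\text{and}\qquad|\beta_kD_k|\le K\|g_k\|^2.\tag{3}$$
For example, the rule
$$\varphi_k=0\ \text{ if }|D_k|>\omega\|g_{k-1}\|^2,\qquad\varphi_k=1\ \text{ otherwise},\tag{4}$$
selects the parameter of smaller modulus, a device familiar from other hybrids [8]. If $\omega>1$, it makes every index $(1-\omega^{-2})$-damped with $K=1$.

### 3.2 Convergence of the gradients and of the iterates

From now on the algorithm is assumed not to terminate, and the following holds.

**Assumption 1** *$F$ is twice continuously differentiable on $\mathbb R^{n\times p}$.*

**Lemma 2** *There is $L>0$ such that, for $X\in\mathcal M$, $Y\in T_X\mathcal M$, $X^+=R_X(Y)$ and the Riemannian gradients $g,g^+$ at $X,X^+$,*
$$\|X^+-X\|\le\|Y\|,\qquad\|g^+-g\|\le L\|Y\|,\qquad|\langle g^+,\mathcal T_YY\rangle-\langle g,Y\rangle|\le L\|Y\|^2,$$
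$$|F(X^+)-F(X)-\langle g,Y\rangle|\le\tfrac L2\|Y\|^2.$$
*Moreover, uniformly in $X$ as $\|Y\|\to0$,*
$$F(X^+)-F(X)=\tfrac12\big(\langle g,Y\rangle+\langle g^+,\mathcal T_YY\rangle\big)+o(\|Y\|^2).\tag{5}$$

**Proof.** The matrix $N=(I-W/2)^{-1}$ has spectral norm at most $1$, and
$$X^+-X=NY,\qquad X^+-X-Y=\tfrac12NWY,\qquad\mathcal T_YY-Y=NWY.$$
The four inequalities follow because $\nabla F$ is bounded and Lipschitz on the convex hull of $\mathcal M$.

The second derivative of $t\mapsto F(R_X(tV))$ is uniformly continuous in $(X,V,t)$ for unit tangent vectors $V$ and $t\in[0,1]$. Hence the trapezoidal rule for the first derivative on $[0,\|Y\|]$ has error $o(\|Y\|^2)$. The velocity of $R_X(tY)$ at $t=1$ is $N^2Y=\mathcal T_YY+\frac14N^2W^2Y$, and the last term has norm at most $\|Y\|^3$. This gives (5). ∎

We use the notation
$$F_k=F(X_k),\qquad s_k=\alpha_k\|d_k\|,\qquad r_k=\frac{\|g_k\|^2}{\|d_k\|},\qquad u_k=r_k^{-2},\qquad e_k=\mu_k-F_{k+1},$$
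and the constants
$$\lambda=\frac{1+\eta}2,\qquad\kappa_0=\frac{\omega(1-\delta_1)}{L/2+\delta_2},\qquad\kappa=\min\{\tau,\rho\kappa_0\}.$$
In (1), $d_k+\omega g_k$ is the projection of $\beta_k\tilde d_{k-1}$ orthogonally to $g_k$. This gives the recursion also used in [1]:
$$u_k\le c_k^2u_{k-1}+\omega^2\|g_k\|^{-2}.\tag{6}$$

**Lemma 3** *The line search is well defined and $s_k\ge\kappa r_k$. The sequence $\mu_k$ decreases strictly to a limit $F_*$, and $F_k\to F_*$. With $\Delta_k=\mu_k-F_*$,*
$$0\le\mu_{k+1}-F_{k+1}\le\eta e_k,\qquad\delta_2\sum_{k\ge m}s_k^2\le\sum_{k\ge m}e_k\le\frac{\Delta_m}{1-\eta}.\tag{7}$$

**Proof.** If $F_k\le\mu_k$, Lemma 2 shows that (2) holds whenever $\alpha\|d_k\|\le\kappa_0r_k$. Thus $s_k\ge\kappa r_k$, and (2) gives $e_k\ge\delta_2s_k^2>0$. We also have $1\le\xi_{k+1}\le1/(1-\eta)$ and
$$\mu_k-\mu_{k+1}=e_k/\xi_{k+1},\qquad\mu_{k+1}-F_{k+1}=(1-1/\xi_{k+1})e_k.$$
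By induction $\mu_k\ge F_k\ge\min_{\mathcal M}F$ for all $k$. The remaining claims follow by summation. ∎

Lemma 3 bounds $s_k$ from below by $r_k$. The line search gives no matching upper bound, since negative curvature or the slack $\mu_k-F_k$ can make a much longer step acceptable. The next lemma shows that the DY denominator detects such steps. Below, $C$ denotes constants independent of the indices and of the numbers $G,\gamma$.

**Lemma 4** *Let $h_k=|D_{k+1}|/\|d_k\|$. There is $k_0\ge1$ such that, for $l\ge m\ge k_0$,*
$$\sum_{k=m}^ls_k\le C\Big(\sqrt{\Delta_{m-1}}+\sum_{k=m}^l(r_k+h_k)\Big).$$

**Proof.** Since $s_k\to0$, (5) gives
$$F_k-F_{k+1}=\alpha_k\omega\|g_k\|^2-\tfrac12\alpha_kD_{k+1}+o(s_k^2)\le s_k(\omega r_k+\tfrac12h_k)+o(s_k^2).$$
By Young's inequality and $\delta_2s_k^2\le e_k$, the right side is at most $(1-\lambda)e_k+C(r_k+h_k)^2$ for large $k$. By (7), $e_k\le\eta e_{k-1}+F_k-F_{k+1}$. Therefore
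$$\sqrt{e_k}\le\sqrt{\eta/\lambda}\,\sqrt{e_{k-1}}+C(r_k+h_k).$$
As $\eta<\lambda$, summing and using (7) proves the claim. ∎

**Lemma 5** *Let $G>0$, $\gamma\in(0,1]$ and $U=2\omega^2/(\gamma G^2)$. Suppose that every $k\in[m,l]$ satisfies $\|g_k\|\ge G$ and either has $u_k\le U$ or is $\gamma$-damped. Then $u_k\le\max\{U,u_m\}$ on $[m,l]$. If also $m\ge k_0$, then*
$$\sum_{k=m-1}^ls_k\le\frac C{\sqrt\gamma}\Big(\sqrt{\Delta_{m-1}}+\frac{\Delta_{m-1}}G\Big).\tag{8}$$
*Inequality (8) also holds for $l=m-1$.*

**Proof.** Let $m<k\le l$ and $u_k>U$. Then $k$ is $\gamma$-damped and $\omega^2\|g_k\|^{-2}\le\gamma u_k/2$. From (6) we obtain
$$u_k\le(1-\gamma/2)u_{k-1},\qquad\frac{u_k}2\le c_k^2u_{k-1}=\frac{\beta_k^2\|d_{k-1}\|^2}{\|g_k\|^4}.$$
Together with the second inequality of (3), these give
$$r_{k-1}\le(1-\gamma/4)r_k,\qquad h_{k-1}\le\sqrt2Kr_k.\tag{9}$$
Thus the indices in $[m,l]$ with $u_k>U$ form an initial segment $[m,j]$, possibly empty, on which $u_k$ decreases. This proves the first claim.

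On that segment, (9) gives $S_k:=r_m+\dots+r_k\le4r_k/\gamma$. Hence, by Lemma 3,
$$S_j^2\le2\sum_{k=m}^jS_kr_k\le\frac8\gamma\sum_{k=m}^jr_k^2\le\frac{C\Delta_{m-1}}\gamma.$$
Lemma 4 and (9) now yield $\sum_{k=m}^{j-1}s_k\le C\sqrt{\Delta_{m-1}/\gamma}$. The single terms $s_{m-1}$ and $s_j$ are at most $C\sqrt{\Delta_{m-1}}$ by (7).

For $j<k\le l$ we have $s_k\ge\kappa U^{-1/2}$, so $s_k\le\kappa^{-1}\sqrt U\,s_k^2$. By (7), these terms add up to at most $C\Delta_{m-1}/(G\sqrt\gamma)$. ∎

We use the Łojasiewicz inequality in the following form: for some positive nondecreasing $\chi$ with $\chi(t)\le\sqrt t$,
$$\|g_k\|\ge\chi(F_k-F_*)\quad\text{for all large }k\text{ with }F_k>F_*.\tag{10}$$
The accumulation points form a compact set on which $F=F_*$. By a finite covering, the KL property at these points gives (10) with $1/\chi$ integrable at $0$. Likewise, an exponent $\theta\in[1/2,1)$ at these points gives $\chi(t)=\chi_0t^\theta$ near $0$.

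**Theorem 6** *Suppose Assumption 1 holds, and let $\psi:(0,\infty)\to(0,1]$ be nondecreasing. Suppose that every $k\ge1$ with*
$$\psi(\|g_k\|)\,\|d_k\|^2>2\omega^2\|g_k\|^2\tag{11}$$
*is $\psi(\|g_k\|)$-damped. Then:*

*(i) $\lim_{k\to\infty}\|g_k\|=0$, so every accumulation point is stationary.*

*(ii) The first index with $\|g_k\|\le\varepsilon$ is at most*
$$\frac{2\omega^2\,(F(X_0)-\min_{\mathcal M}F)}{(1-\eta)\,\delta_2\,\kappa^2\,\varepsilon^2\,\psi(\varepsilon)}.$$

*(iii) If (10) holds and*
$$\int_0^1\frac{dt}{\chi(t)\sqrt{\psi(\chi(t))}}<\infty,\tag{12}$$
*then $\sum_k\|X_{k+1}-X_k\|<\infty$ and $X_k$ converges to a stationary point.*

*For (i) and (iii), the damping hypothesis is needed only for large $k$.*

Nothing is required of $\beta_k$ when (11) fails, so the undamped FR parameter may be used at those indices. The usual angle condition is the special case in which $\psi$ is constant and (11) never occurs.

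**Proof.** On any interval where $\|g_k\|\ge G$, the hypothesis of Lemma 5 holds with $\gamma=\psi(G)$. Indeed, if (11) fails then $u_k\le U$, and otherwise $k$ is $\psi(G)$-damped.

(i) Fix $\varepsilon>0$ and suppose that $\|g_m\|\ge2\varepsilon$ for a large $m$. If $\|g_k\|\ge\varepsilon$ for all $k\ge m$, then $u_k$ is bounded by Lemma 5, which contradicts $\kappa r_k\le s_k\to0$. So there is a first index $l+1>m$ with $\|g_{l+1}\|<\varepsilon$. By Lemmas 2 and 5,
$$\varepsilon<L\sum_{k=m}^ls_k\le\frac C{\sqrt{\psi(\varepsilon)}}\Big(\sqrt{\Delta_{m-1}}+\frac{\Delta_{m-1}}\varepsilon\Big).$$
This is impossible for large $m$.

(ii) Let $\|g_k\|>\varepsilon$ for $0\le k\le l$, and put $U=2\omega^2/(\varepsilon^2\psi(\varepsilon))$. Since $u_0\le U$, Lemma 5 gives $s_k^2\ge\kappa^2/U$ for all these $k$. Now (7) bounds $l+1$ as claimed.

(iii) We separate the indices by comparing $F_k$ with the reference value, an idea used in a different form in [11]. Call $k$ *regular* if $F_k-F_*\ge\Delta_k/2$. We have
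$$\Delta_k=(1-\xi_k^{-1})\Delta_{k-1}+\xi_k^{-1}(F_k-F_*),$$
and therefore
$$\Delta_k\le\lambda\Delta_{k-1}\quad\text{if $k$ is not regular.}\tag{13}$$
The sets $I_j=\{k:\lambda^{j+1}<\Delta_k\le\lambda^j\}$ are finite intervals. By (13), only the first element of $I_j$ can fail to be regular. For large $j$, all its other elements satisfy $\|g_k\|\ge G_j:=\chi(\lambda^{j+1}/2)$.

Apply (8) with $[m-1,l]=I_j$. Since $G_j\le\lambda^{j/2}$,
$$\sum_{k\in I_j}s_k\le\frac{C\lambda^j}{G_j\sqrt{\psi(G_j)}}\le C\int_{\lambda^{j+2}/2}^{\lambda^{j+1}/2}\frac{dt}{\chi(t)\sqrt{\psi(\chi(t))}}.$$
By (12), $\sum_ks_k<\infty$. As $\|X_{k+1}-X_k\|\le s_k$, the iterates converge, and the limit is stationary by (i). ∎

**Corollary 7** *Suppose Assumption 1 holds, and run the algorithm of [1] with $\omega>1$ and the weights (4). Then $g_k\to0$, and $\|g_k\|\le\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. If $F$ has the KL property on $\mathcal M$, in particular if it is analytic, then the iterates have finite length and converge to a stationary point.*

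**Proof.** Take $\psi\equiv1-\omega^{-2}$ and $K=1$ in Theorem 6. ∎

The margin need not be constant. With $\psi(t)=1/\log(e+1/t)$, condition (12) holds for every analytic $F$. We next consider a margin that depends only on $k$.

**Theorem 8** *Suppose Assumption 1 holds, and let (10) hold with $\chi(t)=\chi_0t^\theta$ near $0$, where $1/2<\theta<1$. Let $a>0$ and $0\le\sigma<1$. Suppose that every large $k$ is $ak^{-\sigma}$-damped, and that $\beta_k=0$ whenever $F_k>F_{k-1}$ (which never happens if $\eta=0$). Then:*

*(i) $\Delta_k=O(k^{-(1-\sigma)/(2\theta-1)})$.*

*(ii) If $\sigma<1/(2\theta)$, then $g_k\to0$. In particular, $\sigma\le1/2$ suffices for every analytic $F$.*

*(iii) If $\sigma<2-2\theta$, then the iterates have finite length and converge to a stationary point.*

**Proof.** (i) Let the hypotheses hold from $k_1$ on. We claim that
$$u_k\le Bk^\sigma(F_k-F_*)^{-2\theta}\qquad\text{whenever }k\ge k_1\text{ and }F_k>F_*.$$
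Choose $B\ge\omega^2/(a\chi_0^2)$ so that the claim holds at $k_1$, and let $k>k_1$ with $F_k>F_*$. Either $c_k=0$, or $F_{k-1}\ge F_k$ and the claim is available at $k-1$. In both cases (6) gives
$$u_k\le\big((1-ak^{-\sigma})Bk^\sigma+aB\big)(F_k-F_*)^{-2\theta},$$
which proves the claim.

For large regular $k$, Lemma 3 now gives $\Delta_k-\Delta_{k+1}\ge C^{-1}k^{-\sigma}\Delta_k^{2\theta}$. Use the convexity of $t^{1-2\theta}$ for these $k$, and (13) for the others. In either case,
$$\Delta_{k+1}^{1-2\theta}-\Delta_{k-1}^{1-2\theta}\ge C^{-1}k^{-\sigma}.$$
Summation proves (i).

Put $\nu=\sigma(2\theta-1)/(1-\sigma)$. By (i), $ak^{-\sigma}\ge C^{-1}\Delta_k^\nu$. Hence, for large $j$, every index of $I_j$ is $C^{-1}\lambda^{j\nu}$-damped.

(ii) Here $\nu<1$. If $\|g_k\|\ge\varepsilon$ for all large $k$, then (6) gives $u_k=O(k^\sigma)$, which contradicts $\sum r_k^2<\infty$. So if $\|g_m\|\ge2\varepsilon$, there is a first index $l+1>m$ with $\|g_{l+1}\|<\varepsilon$. Apply (8) with $G=\varepsilon$ to each piece $[m,l]\cap I_j$. With $j_m$ defined by $m\in I_{j_m}$, we get
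$$\varepsilon<L\sum_{k=m}^ls_k\le C_\varepsilon\sum_{j\ge j_m}\lambda^{j(1-\nu)/2}.$$
This is impossible for large $m$.

(iii) Here $\nu<2-2\theta$. As in Theorem 6(iii), (8) gives $\sum_{k\in I_j}s_k\le C\lambda^{j(1-\theta-\nu/2)}$, which is summable. Since $\nu<1$, the limit is stationary by (ii). ∎

## 4 Examples

### 4.1 The linear eigenvalue problem

The test problem of [1] is $F(X)=-\operatorname{tr}(X^TAX)$ with $A$ symmetric. It has exponent $1/2$ at every stationary point [17]. Condition (12) then holds for $\psi(t)=\min\{1,t^\nu\}$ with any $0\le\nu<2$. Under the damping hypothesis of Theorem 6 with this $\psi$, the matrices $X_k$ converge to a single orthonormal basis of an invariant subspace of $A$, even when eigenvalues are repeated. Corollary 7 covers the value $\omega=1.5$ preferred in [1].

### 4.2 Sharpness of the damping conditions

**Theorem 9** *Let $q>2$, $\theta=1-1/q$ and*
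$$F(x,y,z)=y^2+x|x|^{q-1}\quad\text{on }St(3,1).$$
*Fix any $\omega,\rho,\delta_1,\delta_2,\eta$. In each case below there is a run of Algorithm 1, with suitable $\tau,a>0$ and $K=\omega$, such that $F_k$ decreases strictly to $0$, $\|g_k\|\ge F_k^\theta/2$, and every $k\ge2$ is $\gamma_k$-damped.*

*(a) $\gamma_k=ak^{-1/(2\theta)}$, and the run has a nonstationary accumulation point.*

*(b) $\gamma_k=ak^{-(2-2\theta)}$, and the run has infinite length.*

*(c) $\gamma_k=\psi(\|g_k\|)$, and the run has infinite length. Here $\psi:(0,\infty)\to(0,1]$ is any given nondecreasing function for which (12) fails with $\chi(t)=t^\theta/2$.*

For odd $q$ the objective is a polynomial, and $1/(2\theta)\to1/2$ as $q\to\infty$. So the bound $\sigma\le1/2$ for analytic objectives in Theorem 8(ii) is also optimal.

**Proof.** The substitution $(d_k,\alpha_k)\mapsto(\omega d_k,\alpha_k/\omega)$ turns a run with descent parameter $1$ into one with parameter $\omega$, with the same $X_k$ and $c_k$. We therefore take $\omega=1$.

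Fix $\tau\le\min\{1/10,\kappa_0,1/L\}$ and $M=10^6$. All points used lie in the cap $\mathcal N=\{X\in\mathcal M:\|X-(0,0,1)^T\|\le\tau\}$, at small positive levels of $F$. The symbol $o(\cdot)$ refers to the level tending to $0$.

*Step 1: geometry.* On $\mathcal N$,
$$\|\operatorname{grad}F\|^2\ge(1-\tau^2)(q^2|x|^{2q-2}+4y^2).\tag{14}$$
Since $|x|^q\ge F/2$ or $y^2\ge F/2$, this gives $\|\operatorname{grad}F\|\ge F^\theta/2$.

Let $n(X)$ be the unit tangent to the level curve for which $(n_1,n_2)$ is a positive multiple of $(-2y,q|x|^{q-1})$. Note that $|n_3|\le\tau$. Among the points under consideration define
$$Z=\{|y|\le F^\theta/2\},\qquad Z^+=\{y\ge-F^\theta/2\}.$$
On $Z$ we have $y^2=o(F)$, so $x=(1+o(1))F^{1/q}$. It follows that
$$\|\operatorname{grad}F\|\le(q+1)F^\theta\ \text{ and }\ n_2\ge0.85\ \text{ on }Z,\qquad n_2-n_1\ge0.4\ \text{ on }Z^+.\tag{15}$$

Along a great circle with unit tangent $v$, the second derivative of $F$ is $F''=\nabla^2F[v,v]-\langle X,\nabla F\rangle$. Here $\langle X,\nabla F\rangle=qF-(q-2)y^2$, so
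$$F''\ge2v_2^2-q(q-1)\max\{-x,0\}^{q-2}-qF.\tag{16}$$
If $x<0$, then $y^2=F+|x|^q$, and hence $|x|^{q-2}\le y^2F^{-2/q}$. Also $F\le4F^{1-2\theta}\|\operatorname{grad}F\|^2$. With (14) and (16), these bounds give
$$F''\ge-o(1)\,\|\operatorname{grad}F\|^2/F.\tag{17}$$

*Step 2: one iteration.* Take $t_k=\tau\|g_k\|^2/\|d_k\|^2$. This step is accepted, $s_k=\tau r_k$, and Lemma 2 gives
$$\tfrac12\tau r_k^2\le F_k-F_{k+1}\le2\tau r_k^2,\qquad|D_{k+1}|\le\|g_k\|^2.\tag{18}$$
In particular, the second inequality of (3) holds with $K=1$ whenever $|c_k|\le1$.

The retraction follows a great circle through the angle $2\arctan(s_k/2)$, and $\tilde d_k$ is tangent to this circle. Let $H_k$ be the integral of $F''$ over the arc from $X_{k-1}$ to $X_k$, divided by $s_{k-1}$. Then $D_k=\tau H_k\|g_{k-1}\|^2$, so $\tau|H_k|\le1$. From (1),
$$u_k=\|g_k\|^{-2}+c_k^2\big(u_{k-1}-(1-\tau H_k)^2\|g_k\|^{-2}\big).$$
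Thus a choice of $c_k$ with $c_k^2\le1-\gamma$ produces any prescribed $u_k$ with
$$\|g_k\|^{-2}<u_k\le(1-\gamma)u_{k-1}+\tau H_k(2-\tau H_k)\|g_k\|^{-2}.\tag{19}$$
The sign of $c_k$ lets us choose the sign of $\langle d_k,n(X_k)\rangle$. We call the step *forward* if this sign is positive and *backward* otherwise.

Call $k$ *tangential* if $u_k\ge MF_k^{-2\theta}$. For such $k$ we have $r_k/\|g_k\|\le2/\sqrt M$. Hence the vector $(X_{k+1}-X_k)/s_k$ and all unit tangents of the arc are within $0.01$ of $\pm n(X_k)$, with the chosen sign. By Lemma 2, along the arc $F=(1+o(1))F_k$, and the gradient norm is within a factor $2$ of $\|g_k\|$.

*Step 3: the start.* Choose $X_0\in Z$ with $F_0$ small and $y_0=F_0^\theta/4$. Then $y_1=(1-2\tau+o(1))y_0$ and $X_1\in Z$. Moreover,
$$g_0/F_0^\theta=(q,\tfrac12,0)^T+o(1),\qquad g_1/F_0^\theta=(q,\tfrac12-\tau,0)^T+o(1).$$
So $\tilde d_0$ is not parallel to $g_1$, and a suitable $c_1$ makes the index $1$ tangential. This is the only index at which (3) is not imposed.

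*Step 4: stages.* Let $X_k\in Z$ with $k$ tangential. Step forward if $y_k\le0$ and backward otherwise. By (15),
$$|y_{k+1}|\le\max\{|y_k|-0.8s_k,\ s_k\}.$$
By (18), $F^\theta$ decreases by only $o(s_k)$. Hence $X_{k+1}\in Z$.

On the arc $x>0$, so (16) gives $H_{k+1}\ge1$. By (15) and (19), we may set
$$u_{k+1}=(1-\gamma)u_k+\kappa_1F_{k+1}^{-2\theta},\qquad\kappa_1=\tau/(q+1)^2.\tag{20}$$
If $\gamma\le\kappa_1/(2M)$, the index $k+1$ is again tangential.

A *stage* starts at such an index $m$, with level $\delta=F_m$ and a fixed $\gamma\in[\delta^2,\kappa_1/(2M)]$. It repeats this rule until $F_k\le\delta/2$. Since $u_k$ stays bounded, the stage ends, and it does so at a level in $[\delta/4,\delta/2]$. By (20),
$$u_{m+i}\ge\tfrac12\kappa_1\delta^{-2\theta}\min\{i+1,1/\gamma\}.$$
By (18), the first $\lceil1/\gamma\rceil$ steps therefore lower $F$ by $O(\delta^{2\theta}\log(1/\delta))=o(\delta)$. The remaining steps lower it by at least $\delta/3$. At these steps and at the final index we have $r_k^2\le C\gamma\delta^{2\theta}$. Using (18) again,
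$$\text{number of steps}\ \ge\frac{\delta^{1-2\theta}}{C\gamma},\qquad\text{length}\ \ge\frac{\delta^{1-\theta}}{C\sqrt\gamma}.\tag{21}$$

*Step 5: cases (b) and (c).* For (b), concatenate stages with $\gamma=\delta^{2-2\theta}$. By (21), each has length at least $1/C$. Every index in a stage other than the first satisfies $k\ge1/(C\delta)$, by the step count of the preceding stage. So $\gamma\ge ak^{-(2-2\theta)}$ throughout, for small $a$.

For (c), the failure of (12) forces $\psi(0+)=0$. Concatenate stages with $\gamma=\max\{\delta^2,\psi((q+1)\delta^\theta)\}$. By (15), $\gamma\ge\psi(\|g_k\|)$ during the stage. A stage has length at least
$$C^{-1}\min\big\{1,\ \delta^{1-\theta}\psi((q+1)\delta^\theta)^{-1/2}\big\}.$$
Successive levels have ratios in $[1/4,1/2]$, and the divergence of (12) does not depend on the constant factor in $\chi$. By comparison with that integral, these lengths have infinite sum.

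*Step 6: case (a).* We alternate stages having $\gamma=\delta$ with excursions along the level curve. Let a stage end at index $m$, and now put $\delta=F_m$. Then $u_m\ge C^{-1}\delta^{-1-2\theta}\ge\delta^{-2}$. Reduce $|c_m|$ so that $u_m=\delta^{-2}$, and prescribe
$$u_{m+i}=\delta^{-2}(1-2\delta)^i.$$
As long as $i\le1/(10\delta)$, the following hold inductively:

- $\delta\le r_k\le1.12\,\delta$ and $F_k\ge3\delta/4$, so the indices are tangential.
- The distance travelled is at most $0.12\,\tau$, so the arcs stay in $\mathcal N$.
- By (17), the last term of (19) is at least $-o(1/\delta)$, while $\delta u_{k-1}\ge0.8/\delta$. So the prescription satisfies (19) with $\gamma=\delta$.

Take $J=\lfloor1/(100\delta)\rfloor$ forward steps, and then backward steps until the iterate lies in $Z$. The iterates stay in $Z^+$. Indeed, a forward step from $Z$ raises $y$ by at least $0.8s_k$, and any step from $Z^+\setminus Z$ ends with $y>0$.

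By (15), a forward step raises $y-x$ by an amount between $s_k/3$ and $1.5s_k$, and a backward step lowers it by at least $s_k/3$. Also $y-x=o(1)$ on $Z$ and $y-x\ge-o(1)$ on $Z^+$. Hence the return takes at most $6J$ steps, and the whole excursion fits in the range $i\le1/(10\delta)$. It ends at a tangential index in $Z$, where the next stage starts.

At each turning point $y-x\ge\tau/400$. The turning points therefore accumulate at a point of $\mathcal N$ with $(x,y)\ne0$, which is nonstationary by (14).

Finally, each stage or excursion with starting level $\delta$ has $c_k^2\le1-\delta$. After the first stage, (21) applied to the last completed stage gives $k\ge\delta^{-2\theta}/C$. Thus $\delta\ge ak^{-1/(2\theta)}$ throughout, for small $a$. ∎

The construction for (c) can be carried out for any $\psi$ with $\psi(0+)=0$, and it makes $\|d_k\|/\|g_k\|$ unbounded. So the hypothesis of Theorem 6(i) and (iii) does not imply an angle condition.

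## 5 Conclusions

For $C^2$ objectives, a DY bound and a gradient-dependent margin below the FR value replace the lower limit in [1] by a full limit. With (10) and (12), they also give convergence of the iterates. For $\omega>1$, the weights (4) achieve this for every $C^2$ KL objective without changing the line search of [1].

Theorem 9 shows that (12) and the thresholds of Theorem 8 are sharp for exponents in $(1/2,1)$ within Algorithm 1. Its runs use parameters of both signs and short trial steps, so it does not decide whether the convex combinations and Barzilai–Borwein steps of [1] tolerate less damping. Cases (b) and (c) rule out finite length, not convergence. We also leave open whether the DY bound in (3) can be removed.
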